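# Matching the Best Policy Committee without Finding It in MDPs with Shared Dynamics and Linear Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy committee is a small set of policies from which each new task uses its best member. Can an efficient learner do as well as the *best* committee when tasks are high-dimensional and form no clusters? We show that it can in MDPs with shared dynamics and norm-bounded linear rewards, given the training tasks' reward parameters and an approximate RL solver.

The guarantee holds for every task distribution and every committee whose successor features have rank at most $K$, which includes every committee of $K$ policies. With probability $1-\delta$, our learner comes within $\epsilon$ of the committee's best member on a new task. For constant $\delta$, it uses $\tilde O(K/\epsilon^2)$ training tasks, $\tilde O(K/\epsilon^4)$ solver calls and $\tilde O(K^2/\epsilon^6)$ episodes on the new task, whatever the dimension.

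The task bound is optimal up to logarithms among dimension-free learners. For rank-$K$ committees, so is the episode bound among learners that make polynomially many black-box solver calls. The exponent $6$ is necessary even against two policies. The learner does not output a committee: matching two policies with a precomputed list can take $e^{\Omega(1/\epsilon)}$ solver calls or list entries.

Finally, we treat arbitrary bounded rewards in finite MDPs with known dynamics, per-step reward feedback and an exploration policy with coverage coefficient $C$. There, $O(KC^2/\epsilon^4)$ episodes and polynomial time give expected shortfall $\epsilon$.

## 1. Introduction

When users want different things from the same system, one policy may serve them all poorly. Ge et al. (2025) propose training a committee of $K$ policies, trying each on a new task, and keeping the best. The cost of adaptation then depends on $K$ and not on the size of the MDP.

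The difficulty is to obtain a good committee. Ge et al. cluster the task parameters and train one policy per cluster. For shared dynamics and Lipschitz rewards, they guarantee about a $1-1/e$ fraction of the best coverage achievable *in parameter space*. Their running time is exponential in the task dimension, and they show that the clustering problem is inapproximable in general.

Parameter coverage can also be much weaker than the best committee. Consider a one-step problem whose actions have features $e_0,\dots,e_D$ and whose tasks have reward vectors $(e_0+e_j)/\sqrt2$ for $j=1,\dots,D$. Action $e_0$ is optimal for every task, yet no $\ell_\infty$ ball of radius $1/3$ contains two tasks. Solving the tasks separately need not help, since the solver may return $e_j$ for task $j$.

We take the best committee itself as the benchmark and allow the learner to return a policy outside any precomputed list. Our learner still trains a small set of policies and runs each on the new task. It then uses their returns as measurements from which to plan a new policy.

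Our results, all for shared dynamics, are as follows.

- **An efficient learner that matches every committee (Theorem 3.5).** For norm-bounded linear rewards and any task distribution, the learner matches any rank-$K$ committee within $\epsilon$ with probability $1-\delta$. The numbers of tasks, RL runs and episodes are polynomial in $K$, $1/\epsilon$ and $1/\delta$, and are independent of the dimension.

- **The price of efficiency (Theorems 4.1(a) and 4.2).** With polynomially many black-box RL runs and constant $\delta$, matching rank-$K$ committees takes $\tilde\Theta(K^2/\epsilon^6)$ episodes. Matching two unknown policies takes $\tilde\Theta(\epsilon^{-6})$ episodes, while choosing between two known policies takes $O(\epsilon^{-2})$. Any dimension-free learner needs $\Omega(K/\epsilon^2)$ training tasks.

- **An exponential barrier for explicit committees (Theorem 4.1(b)).** In the same black-box model, selecting from a precomputed list requires $e^{\Omega(K/\epsilon)}$ RL runs or list entries in the worst case.

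- **Tasks without parameters (Theorem 3.7).** For arbitrary bounded rewards in a known finite MDP, per-step feedback and an exploration policy with bounded coverage coefficient give a polynomial-time learner. Its episode count is linear in $K$.

**Related Work.**

*Committees and portfolios.* Choosing $K$ solutions for a population of objectives is a segmentation problem in the sense of Kleinberg et al. (2004). Ye et al. (2023) collect optimal policies of sampled tasks, with bounds that depend on how many distinct MDPs carry most of the probability mass. Mutti and Tamar (2024) treat finite, separated task sets. Zhou and Mannor (2025) collect optimal actions of sampled tasks under a sub-Gaussian process model. These three works allow the dynamics to vary, which we do not, but they do not compete with the best committee under an arbitrary distribution. Engelen et al. (2026) prove hardness of portfolio synthesis under transition uncertainty.

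*Representation learning.* The closest work in spirit is that of Bullins et al. (2019), who use a convex relaxation to compete with low-dimensional representations in supervised learning. Growing a subspace one task at a time goes back at least to Balcan et al. (2015). Work on linear bandits assumes that the *tasks* lie in a low-dimensional subspace (Yang et al., 2021; Duong et al., 2026). Here only the comparator has low rank, and good policies must be found through a solver.

*Tools.* Our planning routine combines online gradient descent (Zinkevich, 2003) with an RL solver, as in Miryoosefi et al. (2019). Our choice of measurements uses the determinant argument familiar from spanners and linear bandits (Awerbuch and Kleinberg, 2008; Abbasi-Yadkori et al., 2011; Zanette et al., 2021). The final step uses pessimism (Jin et al., 2021). Hiding a long direction behind a ball is a classical device in oracle lower bounds for convex bodies (see Brieden et al., 2001).

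## 2. Model

All tasks share a state space, an action space, a horizon $h$, an initial distribution and a transition kernel. There is a feature map $\phi(s,a)\in\mathbb R^d$ with $\|\phi(s,a)\|\le1$, where $d$ is arbitrary. Vector norms are Euclidean and matrix norms are operator norms.

A *task* is a vector $\theta$ with $\|\theta\|\le1$, and its mean reward is $\langle\theta,\phi(s,a)\rangle$. The value of a policy $\pi$ is

$$
V_\theta^\pi=\langle\theta,\psi^\pi\rangle,\qquad 
\psi^\pi=\mathbb E^\pi\Big[\frac1h\sum_{t=1}^h\phi(s_t,a_t)\Big].
$$

The vector $\psi^\pi$ holds the successor features of $\pi$ (Barreto et al., 2017), and $\|\psi^\pi\|\le1$. The policy class is closed under finite mixtures, in which one component is drawn at the start of an episode.

An episode of $\pi$ on task $\theta$ yields a return $Y$ with mean $V_\theta^\pi$ and

$$
\mathbb E\, e^{z(Y-V_\theta^\pi)}\le e^{z^2}\quad\text{for all }z\in\mathbb R. \tag{1}
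$$

This holds for returns in $[-1,1]$, with or without added standard Gaussian noise. Episodes use independent randomness.

Tasks come from an unknown distribution $\Gamma$. A learner has three resources.

1. **Training tasks.** It sees independent samples $\theta_i\sim\Gamma$.
2. **RL runs.** Given $w\in\mathbb R^d$, an *$\alpha$-accurate solver* returns a policy $\pi$ and its vector $\psi^\pi$, with $\langle w,\psi^\pi\rangle\ge\sup_{\pi'}\langle w,\psi^{\pi'}\rangle-\alpha\|w\|$. The answer depends only on $w$ and fresh randomness. In particular, a run gives no access to the new task.
3. **Test episodes.** A new task $\theta\sim\Gamma$ is drawn and kept hidden. The learner runs $T$ episodes on it and outputs a policy $\hat\pi$.

A *committee* is a finite set $\Pi$ of policies, with value $V_\theta^\Pi=\max_{\pi\in\Pi}V_\theta^\pi$. Its *rank* is the dimension of $\operatorname{span}\{\psi^\pi:\pi\in\Pi\}$, which is at most $|\Pi|$.

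**Definition 2.1.** A learner is *$(K,\epsilon,\delta)$-competitive* if, for every environment, every $\Gamma$ and every committee $\Pi$ of rank at most $K$,

$$
\Pr\big[V_\theta^{\hat\pi}\ge V_\theta^\Pi-\epsilon\big]\ge1-\delta .
$$

The probability is over training, the new task and adaptation.

The committee may be chosen with full knowledge of the environment and of $\Gamma$. The comparison is task by task, so gains on some tasks cannot offset losses on others.

**Problem 1.** Find a $(K,\epsilon,\delta)$-competitive learner whose three resources are polynomial in $K$, $1/\epsilon$ and $1/\delta$, and determine how few test episodes it can use.

## 3. Algorithms for Matching a Policy Committee

### 3.1 A High-Level Framework

The learner has integer parameters $m,n\ge1$ and parameters $\alpha,\beta\in(0,1/2)$. It takes three steps.

1. **Span.** Use at most $m$ tasks to build a subspace $U$ of dimension at most $m$.
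2. **Probe.** Use at most $n$ further tasks to choose a short list of probe policies.
3. **Adapt.** Run the probes on the new task, fit a reward, and plan pessimistically.

All three steps use the following routine.

> **Plan$(w,B)$**, for a vector $w$ and a $d\times d$ matrix $B$.
>
> Set $L=\lceil\alpha^{-2}\rceil$ and $v_1=0$. For $t=1,\dots,L$:
> - Call the solver on $w-Bv_t$ to obtain $\pi_t$.
> - Let $v_{t+1}$ be the projection of $v_t+B^\top\psi^{\pi_t}/(12\sqrt L)$ onto the unit ball.
>
> Return the uniform mixture $\bar\pi$ of $\pi_1,\dots,\pi_L$ and the average $\bar v$ of $v_1,\dots,v_L$.

**Lemma 3.1.** *Suppose $\|w\|\le12$, $\|B\|\le12$ and the solver is $\alpha$-accurate. Then every policy $\pi$ satisfies*

$$
\langle w,\psi^\pi\rangle-\|B^\top\psi^\pi\|
\;\le\;\langle w-B\bar v,\psi^\pi\rangle
\;\le\;\langle w,\psi^{\bar\pi}\rangle-\|B^\top\psi^{\bar\pi}\|+36\alpha .
$$

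The proof is in Appendix A. Thus $\bar\pi$ nearly maximizes a penalized value, and $\bar v$ certifies this.

### 3.2 Learning a Subspace

For a subspace $U$, let $P_U$ and $P_U^\perp$ be the projections onto $U$ and its orthogonal complement. Write $\Delta_U(\pi)=\|P_U^\perp\psi^\pi\|$.

Given a task $\theta$, run Plan$(\theta,12P_U^\perp)$. We call the resulting policy $\pi^\circ$ the *anchor* of $\theta$, and we call $u=P_U^\perp\bar v$ its *certificate*. Then $u\perp U$ and $\|u\|\le1$. By Lemma 3.1, every policy $\pi$ satisfies

$$
V_\theta^\pi\le V_\theta^{\pi^\circ}-12\Delta_U(\pi^\circ)+12\langle u,\psi^\pi\rangle+36\alpha. \tag{2}
$$

So every policy that clearly beats the anchor has a component along the same direction $u$. If an unknown committee beats the anchor, then $u$ is correlated with the committee's span. We therefore grow the subspace using certificates, rather than tasks or their optimal policies.

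> **Span.** Draw $i^*$ uniformly from $\{0,\dots,m-1\}$ and set $U=\{0\}$. For each of $i^*$ training tasks in turn, compute its certificate $u$ relative to the current $U$, and replace $U$ by $U+\operatorname{span}(u)$.

From now on, $U$ is the output of Span, and $(\pi^\circ,u)$ are the anchor and certificate of the *new* task relative to $U$. The learner cannot compute these two objects. They appear only in the analysis.

**Lemma 3.2.** *For every committee $\Pi$ of rank at most $K$, there is a random variable $Z\ge0$ with $\mathbb E Z^2\le K/m$ and*

$$
V_\theta^\Pi\le V_\theta^{\pi^\circ}-12\Delta_U(\pi^\circ)+12Z+36\alpha .
$$

The reason is that successive certificates are orthogonal, so few of them can correlate with a fixed $K$-dimensional space (Appendix B). The committee itself may remain far from $U$.

### 3.3 Choosing Probe Policies

Treating the new task as a linear bandit on $U$ would leave a model error, which regression can amplify by a factor of $\sqrt m$ (Lattimore et al., 2020). We avoid this by regressing in the full space and scaling each probe by its distance from $U$. Write $\|x\|_{G^{-1}}=(x^\top G^{-1}x)^{1/2}$.

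> **Probe.** Draw $j^*$ uniformly from $\{0,\dots,n-1\}$ and set $G=I$. For each of $j^*$ fresh training tasks:
> - Compute its anchor $\pi$ relative to $U$.
> - Set $\lambda=\Delta_U(\pi)+\alpha$ and $x=\psi^\pi/\lambda$.
> - If $\|x\|_{G^{-1}}>3$, keep $(\pi,\lambda,x)$ as a probe and add $xx^\top$ to $G$.

Denote the probes by $(\pi_j,\lambda_j,x_j)_{j\le J}$, so that $G=I+\sum_jx_jx_j^\top$.

**Lemma 3.3.** *We always have $J\le4m\ln(1/\alpha)$. With probability at least $1-4m\ln(1/\alpha)/n$, the anchor of the new task satisfies*

$$
\|\psi^{\pi^\circ}\|_{G^{-1}}\le3\big(\Delta_U(\pi^\circ)+\alpha\big).
$$

The proof is in Appendix C. The probes need only cover the anchor of a typical task, so the learner never has to search the whole policy class for the least covered policy.

### 3.4 Few-Shot Adaptation

> **Adapt.** Set $N=\lceil(4J+8\ln(1/\beta))/\alpha^2\rceil$.
> - Run each probe $\pi_j$ for $N$ episodes on the new task. Let $y_j$ be its average return divided by $\lambda_j$.
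> - Set $\hat\theta=G^{-1}\sum_jy_jx_j$.
> - Return the policy $\hat\pi$ from Plan$(\hat\theta,B)$, where $BB^\top=4G^{-1}$.

**Lemma 3.4.** *Condition on training and on the new task. With probability at least $1-\beta$, all policies $\pi$ satisfy*

$$
V_\theta^{\hat\pi}\ge V_\theta^\pi-4\|\psi^\pi\|_{G^{-1}}-36\alpha .
$$

The proof is in Appendix D. When $\pi=\pi^\circ$, the penalty in Lemma 3.2 pays for the estimation error. This gives our main result, proved in Appendix E.

**Theorem 3.5.** *Consider the model of Section 2. Let $K\ge1$, $\epsilon,\delta\in(0,1)$ and $\ell=\ln(2/\epsilon)$, and suppose the solver is $(\epsilon/168)$-accurate. With suitable parameters, the learner is $(K,\epsilon,\delta)$-competitive and uses*

$$
O\Big(\frac{K\ell}{\epsilon^2\delta^2}\Big)\text{ training tasks},\qquad
O\Big(\frac{K\ell}{\epsilon^4\delta^2}\Big)\text{ RL runs},\qquad
O\Big(\frac{K^2\ell^2}{\epsilon^6\delta^2}\Big)\text{ test episodes}.
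$$

*The policies run in the test episodes are fixed in advance, and only $O(\epsilon^{-2})$ RL runs follow those episodes. All other computation takes $\operatorname{poly}(d,K,1/\epsilon,1/\delta)$ arithmetic operations.*

*Alternatively, $O(K\ell/\epsilon^3)$ tasks, $O(K\ell/\epsilon^5)$ runs and $O(K^2\ell^2/\epsilon^6)$ episodes give $\mathbb E(V_\theta^\Pi-V_\theta^{\hat\pi})_+\le\epsilon$ for every $\Pi$ of rank at most $K$.*

Let $V_\theta^*$ be the optimal value of task $\theta$. Ge et al. (2025) call $\Pi$ an *$(\epsilon_0,1-\delta_0)$-cover* if $V_\theta^\Pi\ge V_\theta^*-\epsilon_0$ with probability at least $1-\delta_0$. A union bound gives the following guarantee for their objective, with no multiplicative loss in coverage.

**Corollary 3.6.** *In the setting of Theorem 3.5, suppose some committee of $K$ policies is an $(\epsilon_0,1-\delta_0)$-cover. Then $V_\theta^{\hat\pi}\ge V_\theta^*-\epsilon_0-\epsilon$ with probability at least $1-\delta_0-\delta$.*

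### 3.5 Non-Parametric Tasks

The method needs no task embedding when the MDP can be explored well. Consider a finite MDP with known dynamics. For $x=(t,s,a)$, define the occupancy

$$
q^\pi(x)=\tfrac1h\Pr{}^{\pi}[s_t=s,\ a_t=a].
$$

A task is now *any* mean reward function $r(x)\in[-1,1]$, with value $V_r^\pi=\sum_xq^\pi(x)r(x)$. Training tasks are given as reward tables. Test episodes reveal the trajectory and the reward at each step, which lies in $[-1,1]$.

Suppose we are given an exploration policy whose occupancy $\mu$ satisfies

$$
\sum_x q^\pi(x)^2/\mu(x)\le C\quad\text{for all }\pi. \tag{3}
$$

In a contextual bandit, uniform actions give $C=|\mathcal A|$, however many contexts there are.

**Theorem 3.7.** *In this setting, for every $\epsilon\in(0,1)$, there is a learner that uses $O(KC/\epsilon^2)$ training tasks and $O(KC^2/\epsilon^4)$ test episodes and satisfies*

$$
\mathbb E(V_r^\Pi-V_r^{\hat\pi})_+\le\epsilon
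$$

*for every task distribution and every committee of $K$ policies. It needs no external solver and takes $\operatorname{poly}(|\mathcal S|,|\mathcal A|,h,K,C,1/\epsilon)$ arithmetic operations.*

The proof is in Appendix F.

## 4. Lower Bounds

Our first lower bound holds for an exact solver and a learner that knows $\Gamma$. The learner may choose its episodes adaptively and may evaluate $\phi$ at any finite number of actions free of charge. It has no other access to $\phi$.

**Theorem 4.1.** *There is an absolute constant $c>0$ such that the following holds. Let $K,Q\ge1$, $0<\epsilon\le c$ and $\ln Q\le cK/\epsilon^2$. Consider any learner that makes at most $Q$ RL runs in total.*

*(a) Suppose it uses at most*

$$
T\le\frac{cK^4}{\epsilon^6(K+\ln Q)^2}
$$

*test episodes. Then there are a one-step environment, a distribution $\Gamma$ and a committee $\Pi$ of rank at most $K$ with $\Pr[V_\theta^{\hat\pi}<V_\theta^\Pi-\epsilon]>1/2$.*

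*(b) Suppose instead that, before meeting the new task, it outputs a committee $\hat\Pi$ of at most $M$ policies, where*

$$
(1+\ln M)(K+\ln Q)\le cK^2/\epsilon^2.
$$

*Then there are such an environment, $\Gamma$ and $\Pi$ with $\Pr[V_\theta^{\hat\Pi}<V_\theta^\Pi-\epsilon]>1/2$. This applies in particular whenever $Q,M\le e^{cK/\epsilon}$.*

*When $K=1$, the committee $\Pi$ consists of two policies.*

If $Q=\operatorname{poly}(K/\epsilon)$, then $K+\ln Q=O(K\ell)$. For small $\epsilon$, part (a) then requires $\Omega(K^2/(\epsilon^6\ell^2))$ episodes. This matches Theorem 3.5 up to logarithms for constant $\delta\le1/2$.

The construction (Appendix G) surrounds the committee with a ball of weak policies. For a known reward, a weak policy almost always beats the committee, so the solver does not reveal the committee. For an unknown reward, the weak policies give too little signal to identify which of them is good.

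The number of training tasks is also optimal up to a logarithm for constant $\delta\le 1/2$, even with unlimited computation.

**Theorem 4.2.** *Let $K\ge1$, $0<\epsilon\le1/6$ and $T\ge0$. There is a fully known one-step environment with the following property. For any learner that uses at most $K/(360\epsilon^2)$ training tasks and $T$ test episodes, there are a distribution $\Gamma$ and a committee $\Pi$ of $K$ policies with $\Pr[V_\theta^{\hat\pi}<V_\theta^\Pi-\epsilon]>1/2$.*

The proof is in Appendix H.

## 5. Conclusion and Limitations

With shared dynamics and linear rewards, an efficient learner can match the best committee, although producing a comparable committee can take exponentially many RL runs. Against rank-$K$ committees, the episode cost of doing so is $\tilde\Theta(K^2/\epsilon^6)$.

Several limits remain. We do not treat varying dynamics. Theorem 3.5 assumes exact successor features from the solver and makes RL runs after the test episodes. Theorem 4.1 concerns black-box solvers and uses a continuous action space. Finally, the factor $K^2$ is proved necessary for committees of *rank* $K$. For committees of *size* $K$, we settle the exponent of $\epsilon$ but not that of $K$. We have not optimized the dependence on $\delta$.

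## References

- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- Awerbuch, B. and Kleinberg, R. Online linear optimization and adaptive routing. *JCSS*, 2008.
- Balcan, M.-F., Blum, A., and Vempala, S. Efficient representations for lifelong learning and autoencoding. COLT, 2015.
- Barreto, A., et al. Successor features for transfer in reinforcement learning. NeurIPS, 2017.
- Brieden, A., Gritzmann, P., Kannan, R., Klee, V., Lovász, L., and Simonovits, M. Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 2001.
- Bullins, B., Hazan, E., Kalai, A., and Livni, R. Generalize across tasks: Efficient algorithms for linear representation learning. ALT, 2019.
- Duong, T., Wang, Z., and Zhang, C. Efficient algorithms for lifelong representation learning in linear bandits beyond task diversity. arXiv:2612.02637, 2026.
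- Engelen, K., Junges, S., Pérez, G. A., and Suilen, M. Adaptive policy portfolios for robust Markov decision processes. arXiv:2608.17929, 2026.
- Ge, L., Lanier, M., Sarkar, A., Guresti, B., Zhang, C., and Vorobeychik, Y. Learning policy committees for effective personalization in MDPs with diverse tasks. ICML, 2025. arXiv:2503.01885.
- Jin, Y., Yang, Z., and Wang, Z. Is pessimism provably efficient for offline RL? ICML, 2021.
- Kleinberg, J., Papadimitriou, C., and Raghavan, P. Segmentation problems. *JACM*, 2004.
- Lattimore, T., Szepesvári, C., and Weisz, G. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.
- Miryoosefi, S., Brantley, K., Daumé III, H., Dudík, M., and Schapire, R. Reinforcement learning with convex constraints. NeurIPS, 2019.
- Mutti, M. and Tamar, A. Test-time regret minimization in meta reinforcement learning. ICML, 2024.
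- Yang, J., Hu, W., Lee, J. D., and Du, S. S. Impact of representation learning in linear bandits. ICLR, 2021.
- Ye, H., Chen, X., Wang, L., and Du, S. S. On the power of pre-training for generalization in RL: Provable benefits and hardness. ICML, 2023.
- Zanette, A., Dong, K., Lee, J. N., and Brunskill, E. Design of experiments for stochastic contextual linear bandits. NeurIPS, 2021.
- Zhou, Q. and Mannor, S. Representative action selection for large action space: From bandits to MDPs. arXiv:2511.22104, 2025.
- Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## A. Proof of Lemma 3.1

The first inequality holds because $\|\bar v\|\le1$.

For the second, let $g_t=B^\top\psi^{\pi_t}$ and $\eta=1/(12\sqrt L)$, so that $\|g_t\|\le12$. For any $v$ in the unit ball, projection does not increase the distance to $v$. Hence

$$
\|v_{t+1}-v\|^2\le\|v_t-v\|^2+2\eta\langle g_t,v_t-v\rangle+144\eta^2 .
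$$

Summing over $t$ gives

$$
\sum_t\langle g_t,v-v_t\rangle\le\frac1{2\eta}+72\eta L=12\sqrt L.
$$

Maximizing over $v$ and dividing by $L$, we obtain

$$
\frac1L\sum_t\langle g_t,v_t\rangle\ge\|B^\top\psi^{\bar\pi}\|-12\alpha .
$$

Each query has norm at most $24$. So for every $\pi$,

$$
\langle w-Bv_t,\psi^\pi\rangle\le\langle w,\psi^{\pi_t}\rangle-\langle g_t,v_t\rangle+24\alpha .
$$

Average this over $t$ and substitute the previous bound. ∎

## B. Proof of Lemma 3.2

Let $W=\operatorname{span}\{\psi^\pi:\pi\in\Pi\}$ and $Z=\|P_Wu\|$. For $\pi\in\Pi$ we have $\langle u,\psi^\pi\rangle\le Z$. The stated inequality follows from (2).

To bound $\mathbb EZ^2$, imagine running Span on all $m$ tasks, producing certificates $u_1,\dots,u_m$. Each is orthogonal to the earlier ones and has norm at most one. Thus $\sum_iu_iu_i^\top\preceq I$, and

$$
\sum_{i=1}^m\|P_Wu_i\|^2\le\operatorname{tr}P_W\le K .
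$$

Given $i^*=i$, the vector $u$ is the certificate of a fresh task relative to the subspace after $i$ steps. It therefore has the same law as $u_{i+1}$. Since $i^*$ is uniform,

$$
\mathbb EZ^2=\frac1m\sum_{i=1}^m\mathbb E\|P_Wu_i\|^2\le\frac Km. \qquad∎
$$

## C. Proof of Lemma 3.3

**Number of probes.** Every probe satisfies $\|x_j\|\le1/\alpha$ and $\|P_U^\perp x_j\|\le1$. Each addition multiplies $\det G$ by $1+\|x\|_{G^{-1}}^2>10>e^2$. Hence $\det G\ge e^{2J}$.

Write $G$ in blocks according to $U\oplus U^\perp$. By Fischer's inequality, $\det G$ is at most the product of the determinants of the two diagonal blocks.

The block on $U^\perp$ is the identity plus a positive semidefinite matrix of trace at most $J$. Its determinant is at most $e^J$.

The block on $U$ has dimension at most $m$ and is the identity plus a positive semidefinite matrix of trace at most $J/\alpha^2$. Pad its eigenvalues with ones until there are $m$ of them, and apply the AM–GM inequality. Its determinant is at most $(1+J/(m\alpha^2))^m$.

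With $z=J/m$, these bounds give $e^z\le1+z/\alpha^2$. If $z>0$, then

$$
e^{z/2}\le\frac{e^z-1}{z}\le\alpha^{-2}.
$$

So $J\le4m\ln(1/\alpha)$. This holds however many tasks are processed.

**Coverage of the anchor.** Condition on $U$ and imagine running Probe on all $n$ tasks. The stated inequality fails exactly when the new task's anchor would be accepted as a probe. Given $j^*=j$, this has the same probability as acceptance at step $j+1$. Averaging over $j$, the failure probability is the expected number of acceptances divided by $n$. This is at most $4m\ln(1/\alpha)/n$. ∎

## D. Proof of Lemma 3.4

Let $\nu_j=y_j-\langle\theta,x_j\rangle$ and $\varsigma^2=2/(N\alpha^2)$. The $\nu_j$ are independent. By (1) and $\lambda_j\ge\alpha$, they satisfy $\mathbb Ee^{z\nu_j}\le e^{z^2\varsigma^2/2}$ for all $z$.

For an independent standard Gaussian $g$,

$$
\mathbb Ee^{\nu_j^2/(4\varsigma^2)}
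=\mathbb Ee^{g\nu_j/(\sqrt2\varsigma)}
\le\mathbb Ee^{g^2/4}=\sqrt2 .
$$

Markov's inequality gives

$$
\Pr[\|\nu\|>1]\le2^{J/2}e^{-N\alpha^2/8}\le\beta.
$$

Assume from now on that $\|\nu\|\le1$.

We have $\hat\theta-\theta=G^{-1}(\sum_j\nu_jx_j-\theta)$. For any vector $\psi$, put $p=G^{-1}\psi$. By Cauchy–Schwarz,

$$
\begin{aligned}
|\langle\hat\theta-\theta,\psi\rangle|
&=\Big|\sum_j\nu_j\langle x_j,p\rangle-\langle\theta,p\rangle\Big|\\
&\le\big(\|\nu\|^2+\|\theta\|^2\big)^{1/2}\,(p^\top Gp)^{1/2}
\;\le\;2\|\psi\|_{G^{-1}} .
\end{aligned}
$$

Since $G\succeq I$, we get $\|\hat\theta\|\le3$ and $\|B\|\le2$, so Lemma 3.1 applies. Also $\|B^\top\psi\|=2\|\psi\|_{G^{-1}}$. For every $\pi$, therefore,

$$
\begin{aligned}
V_\theta^{\hat\pi}
&\ge\langle\hat\theta,\psi^{\hat\pi}\rangle-2\|\psi^{\hat\pi}\|_{G^{-1}}\\
&\ge\langle\hat\theta,\psi^\pi\rangle-2\|\psi^\pi\|_{G^{-1}}-36\alpha\\
&\ge V_\theta^\pi-4\|\psi^\pi\|_{G^{-1}}-36\alpha. \qquad∎
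\end{aligned}
$$

## E. Proof of Theorem 3.5

Let $p=\beta+4m\ln(1/\alpha)/n$. By Lemmas 3.3 and 3.4, outside an event of probability at most $p$,

$$
V_\theta^{\hat\pi}\ge V_\theta^{\pi^\circ}-12\Delta_U(\pi^\circ)-48\alpha .
$$

Lemma 3.2 then gives

$$
V_\theta^\Pi-V_\theta^{\hat\pi}\le12Z+84\alpha. \tag{4}
$$

**Competitiveness.** Choose

$$
\alpha=\frac\epsilon{168},\qquad 
m=\Big\lceil\frac{1728K}{\epsilon^2\delta}\Big\rceil,\qquad 
n=\Big\lceil\frac{12m\ln(1/\alpha)}\delta\Big\rceil,\qquad 
\beta=\frac\delta3 .
$$

Then $p\le2\delta/3$. By Markov's inequality,

$$
\Pr[12Z>\epsilon/2]\le\frac{576K}{m\epsilon^2}\le\frac\delta3.
$$

Since $84\alpha=\epsilon/2$, the shortfall is at most $\epsilon$ with probability at least $1-\delta$.

**Resources.** The learner uses at most $m+n$ tasks. It calls Plan once per training task and once at test time, and each call makes $O(\epsilon^{-2})$ RL runs. It uses $JN$ episodes, where $J=O(m\ell)$ and $N=O(m\ell/\epsilon^2)$. These give the stated bounds. The remaining work consists of orthogonalization, matrix inversion and Cholesky factorization.

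**Expected shortfall.** The shortfall never exceeds $2$, so (4) implies

$$
\mathbb E(V_\theta^\Pi-V_\theta^{\hat\pi})_+\le84\alpha+12\sqrt{K/m}+2p .
$$

Keep $\alpha=\epsilon/168$, and take $m=\lceil2304K/\epsilon^2\rceil$, $n=\lceil64m\ln(1/\alpha)/\epsilon\rceil$ and $\beta=\epsilon/16$. The three terms are at most $\epsilon/2$, $\epsilon/4$ and $\epsilon/4$. The resources are counted as before. ∎

## F. Proof of Theorem 3.7

By (3), no policy reaches an $x$ with $\mu(x)=0$, so we discard such $x$. Define

$$
\theta(x)=r(x)\sqrt{\mu(x)},\qquad \psi^\pi(x)=\frac{q^\pi(x)}{\sqrt{C\mu(x)}} .
$$

Both vectors have norm at most one, and $V_r^\pi=\sqrt C\langle\theta,\psi^\pi\rangle$. Backward induction with reward $w(x)/\sqrt{C\mu(x)}$ is an exact solver, and a forward pass computes $\psi^\pi$. Lemmas 3.1 and 3.2 use only these facts, so they hold for the values $\langle\theta,\psi^\pi\rangle$.

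Run Span to obtain $U$. On the new task, run the exploration policy for $T$ episodes. From each episode, select one uniformly random step $x$ with observed reward $R$, and form $g=Re_x/\sqrt{\mu(x)}$. Then

$$
\mathbb Eg=\theta,\qquad 
\mathbb E\|P_Ug\|^2\le\sum_x\|P_Ue_x\|^2=\dim U\le m .
$$

Let $\hat\theta$ be the average of the $T$ vectors $P_Ug$, projected onto the unit ball. The error $\xi=\|\hat\theta-P_U\theta\|$ satisfies $\mathbb E\xi^2\le m/T$. For every $\pi$,

$$
|\langle\theta-\hat\theta,\psi^\pi\rangle|\le\Delta_U(\pi)+\xi .
$$

Output the policy $\hat\pi$ from Plan$(\hat\theta,P_U^\perp)$. By Lemma 3.1,

$$
\begin{aligned}
\langle\theta,\psi^{\hat\pi}\rangle
&\ge\langle\hat\theta,\psi^{\hat\pi}\rangle-\Delta_U(\hat\pi)-\xi\\
&\ge\langle\hat\theta,\psi^{\pi^\circ}\rangle-\Delta_U(\pi^\circ)-\xi-36\alpha\\
&\ge\langle\theta,\psi^{\pi^\circ}\rangle-2\Delta_U(\pi^\circ)-2\xi-36\alpha .
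\end{aligned}
$$

Combining this with Lemma 3.2 and taking expectations gives

$$
\mathbb E(V_r^\Pi-V_r^{\hat\pi})_+\le\sqrt C\Big(12\sqrt{K/m}+2\sqrt{m/T}+72\alpha\Big).
$$

Take $m=\lceil1296KC/\epsilon^2\rceil$, $T=\lceil36Cm/\epsilon^2\rceil$ and $\alpha=\epsilon/(216\sqrt C)$. Each term then contributes at most $\epsilon/3$. The learner performs $O(m/\alpha^2)$ backward inductions, and its other work is linear algebra in dimension at most $h|\mathcal S||\mathcal A|$. ∎

## G. Proof of Theorem 4.1

We start with a standard Gaussian calculation.

**Lemma G.1.** *Let $\theta\sim\mathcal N(0,\sigma^2I_d)$. An algorithm whose initial information is independent of $\theta$ adaptively chooses $x_1,\dots,x_T$. It observes each $\langle\theta,x_t\rangle$ with independent standard Gaussian noise and then outputs $\hat x$. If all these vectors have norm at most $\rho$, then*

$$
\mathbb E\langle\theta,\hat x\rangle^2\le\rho^2\sigma^2+T\rho^4\sigma^4 .
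$$

*Proof.* Let $X=\sum_tx_tx_t^\top$. The posterior of $\theta$ is Gaussian, with some mean $\bar\theta$ and covariance $\Sigma=(\sigma^{-2}I+X)^{-1}$. We have $\sigma^2I-\sigma^4X\preceq\Sigma\preceq\sigma^2I$. Hence

$$
\mathbb E\|\bar\theta\|^2=d\sigma^2-\mathbb E\operatorname{tr}\Sigma\le T\rho^2\sigma^4.
$$

Given all the algorithm's information, the second moment of $\langle\theta,\hat x\rangle$ is

$$
\langle\bar\theta,\hat x\rangle^2+\hat x^\top\Sigma\hat x\le\rho^2\|\bar\theta\|^2+\rho^2\sigma^2.
$$

Take expectations. ∎

From now on, $\sigma^2=1/(2d)$. Let $\Gamma_d$ be $\mathcal N(0,\sigma^2I_d)$ conditioned on the unit ball. By Chebyshev's inequality, the conditioning changes the law by at most $2/d$ in total variation.

**The instance.** Set

$$
\Lambda=K+\ln Q,\qquad 
d=\Big\lfloor\frac K{3200\epsilon^2}\Big\rfloor,\qquad 
\rho^2=\frac{16\Lambda}d,\qquad 
\Gamma=\Gamma_d .
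$$

The hypotheses give $\Lambda\epsilon^2/K\le c^2+c$. For small enough $c$, we therefore have $d\ge K/(6400\epsilon^2)$, $d>\max(K,200)$ and $\rho<1$.

There is one state and one step. The actions are the unit vectors of $\mathbb R^d$, and policies are distributions over actions. Draw a uniformly random $K$-dimensional subspace $W$, and define

$$
\phi(a)=\begin{cases}a,&a\in W,\\ \rho a,&a\notin W.\end{cases}
$$

The return is $\langle\theta,\phi(a)\rangle$ plus standard Gaussian noise, which satisfies (1).

On a query $w\ne0$, the solver returns $w/\|w\|$ if $\|P_Ww\|<\rho\|w\|$. Otherwise it returns $P_Ww/\|P_Ww\|$. Both answers are exactly optimal. On the query $w=0$, it returns a fixed action.

Let $\Pi$ be a finite $1/2$-net of the unit sphere of $W$. It has rank at most $K$ and satisfies $V_\theta^\Pi\ge\|P_W\theta\|/2$. When $K=1$, it has two members.

**The committee has high value.** For Gaussian $\theta$, the variable $\|P_W\theta\|^2/\sigma^2$ has law $\chi_K^2$. The Chernoff bound gives

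$$
\Pr[\chi_K^2\le K/100]\le(e^{0.99}/100)^{K/2}<0.17.
$$

Outside this event,

$$
V_\theta^\Pi\ge\sigma\sqrt K/20\ge2\epsilon. \tag{5}
$$

**The committee stays hidden.** Define a *null environment* with $\phi(a)=\rho a$ for every $a$. Its solver returns $w/\|w\|$ on every nonzero query, and the same fixed action on $w=0$. Run the learner in both environments with the same tasks, noise and internal randomness. The null run is independent of $W$.

For a fixed unit vector $w$, let $b=\|P_Ww\|^2$. If $R\sim\chi_d^2$ is independent of $b$, then $Rb\sim\chi_K^2$ by rotation invariance. Jensen's inequality gives

$$
\mathbb Ee^{db/4}\le\mathbb Ee^{Rb/4}=2^{K/2}.
$$

So the probability that some nonzero query of the null run has $\|P_Ww\|\ge\rho\|w\|$ is at most

$$
Q\,2^{K/2}e^{-4\Lambda}<0.03 .
$$

A fixed action lies in $W$ with probability zero. Thus, almost surely, no action that is played, evaluated or returned in the null run lies in $W$. By Fubini's theorem, its output policies also give $W$ zero mass almost surely.

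It follows that, with probability at least $0.97$, the two runs coincide and their outputs have the same values.

**The null run has low value.** Let $C_0=8\cdot6400^2$, and define

$$
\kappa=\frac{\rho^2\sigma^2}{\epsilon^2}
=\frac{8\Lambda}{d^2\epsilon^2}
\le\frac{C_0\Lambda\epsilon^2}{K^2}
\le C_0(c^2+c).
$$

For now, take the new task to be Gaussian without conditioning.

For part (a), Lemma G.1 and Markov's inequality give

$$
\Pr[V_\theta^{\hat\pi}\ge\epsilon]
\le\kappa+T\epsilon^2\kappa^2
\le C_0(c^2+c)+C_0^2c.
$$

This is at most $0.1$ for small enough $c$.

For part (b), the committee $\hat\Pi$ is independent of $\theta$. Given $\hat\Pi$, each member's value is a centered Gaussian with variance at most $\rho^2\sigma^2$. The hypothesis gives $1/(2\kappa)\ge(1+\ln M)/(2C_0c)$, which is at least $3(1+\ln M)$ for small enough $c$. Therefore

$$
\Pr[V_\theta^{\hat\Pi}\ge\epsilon]\le Me^{-1/(2\kappa)}\le e^{-3}<0.1 .
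$$

**Conclusion.** Replacing the Gaussian by $\Gamma_d$ changes any probability by at most $0.01$. In either part, with probability at least

$$
1-0.17-0.1-0.01-0.03>1/2,
$$

inequality (5) holds and the learner's value in the real environment is below $\epsilon$. This probability is an average over $W$, so some fixed $W$ gives the claim.

Finally, suppose $Q,M\le e^{cK/\epsilon}$ and $\epsilon\le c\le1/4$. Then

$$
(1+\ln M)(K+\ln Q)\le(2cK/\epsilon)^2\le cK^2/\epsilon^2,
$$

so the hypothesis of part (b) holds. ∎

## H. Proof of Theorem 4.2

The actions are the unit vectors of $\mathbb R^d$, with $\phi(a)=a$ and standard Gaussian reward noise. We choose $d$ at the end.

Let $k=\lfloor1/(18\epsilon^2)\rfloor$, so that $k\ge1/(36\epsilon^2)$. Draw $D=Kk$ vectors $\vartheta_1,\dots,\vartheta_D$ independently from $\Gamma_d$, and let $\Gamma$ be uniform on them. Split them into $K$ groups of size $k$. The committee has one action per group, namely the normalized sum of that group's vectors.

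As $d\to\infty$, the Gram matrix of the $\vartheta_i$ converges in probability to $I/2$. Each task's value under its group's action therefore converges to $1/\sqrt{2k}\ge3\epsilon$. Hence $\Pr[V_\theta^\Pi<2\epsilon]\to0$.

Generate tasks by drawing uniform indices from $\{1,\dots,D\}$. The learner sees at most $D/10$ training tasks. With probability at least $0.9$, the new task's index differs from all the training indices. Conditional on any such choice of indices, the new task has law $\Gamma_d$ and is independent of the training tasks. Lemma G.1 with $\rho=1$ then bounds the conditional probability of $V_\theta^{\hat\pi}\ge\epsilon$ by

$$
\frac{\sigma^2+T\sigma^4}{\epsilon^2}+\frac2d .
$$

This tends to zero as $d\to\infty$, uniformly over learners.

For large enough $d$, we conclude that $\Pr[V_\theta^{\hat\pi}<V_\theta^\Pi-\epsilon]>1/2$ on average over the $\vartheta_i$. Some fixed choice of these vectors gives the required $\Gamma$ and $\Pi$. ∎
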